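\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf Exact Acceleration Exponents for Runge--Kutta\\
Discretization of the Heavy-Ball ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Sra and Jadbabaie minimize a quasi-strongly convex function with
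condition number $Q$ by applying an explicit Runge--Kutta method of order $s$
to the heavy-ball ODE. Given bounded derivatives up to order $s+1$ and a start
in a neighborhood that grows with $Q$, they need $O(Q^{1/2+1/(s+1)})$ steps per
halving of the error. They ask whether convexity gives a faster rate. We prove
matching upper and lower bounds for their algorithm, with their friction and
neighborhood and the best constant step size. Under their assumptions, every
method of order $s$ needs $\Theta(Q^{1/2+1/(2s)})$ steps, and for $s\ge2$
convexity does not help. With more smoothness, the order no longer predicts the
rate. Let the derivatives be bounded up to order $r+1$, for any fixed $r\ge4$.
The classical fourth-order method needs $\Theta(Q^{5/8})$ steps, with or without
strong convexity. Heun's third-order method needs $\Theta(Q^{2/3})$ steps on
quasi-strongly convex functions, but only $\Theta(Q^{1/2+1/(2r)})$ on strongly
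convex ones. The first-order extragradient method attains this last rate without
convexity. These results follow from explicit criteria on the Butcher tableau,
which leave some degenerate tableaux open.
\end{abstract}

\section{Introduction}
We ask how fast direct discretization of the heavy-ball ODE can solve
\begin{equation*}
\min_{x\in\reals^d}\ f(x)
\end{equation*}
under the two conditions below. Here $|\cdot|$ is the Euclidean norm of a vector
or the operator norm of a tensor.

\begin{assumption}\label{as:qsc}
The function $f$ is $\mu$-quasi-strongly convex: it has a minimizer $x^*$ with
\[
\inner{\nabla f(x),x-x^*}\ge f(x)-f(x^*)+\tfrac\mu2|x-x^*|^2\quad\text{for all }x.
\]
\end{assumption}
\begin{assumption}\label{as:smooth}
For an integer $r\ge1$, we have $f\in C^{r+1}$ and $|\nabla^jf(x)|\le L$ for all
$x$ and $2\le j\le r+1$.
\end{assumption}

Let $Q=L/\mu$. Gradient descent takes order $Q$ steps per halving of the error,
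and the accelerated rate is $\sqrt Q$. Zhang, Sra and Jadbabaie~\cite{zsj} showed
that an explicit Runge--Kutta (RK) method of order $s$ takes
$O(Q^{1/2+1/(s+1)})$ steps when $r=s$ and their Lyapunov function is initially at
most $Q$. This suggests raising the order to approach $\sqrt Q$. Their experiments
indicate that the bound is conservative, and they close by asking whether
convexity improves it.

We find the exact complexity of their algorithm. For $r=s$ the exponent is
$\frac12+\frac1{2s}$ for every method (Theorem~\ref{thm:one}). For larger $r$ it is
governed by the energy that the integrator feeds into the ball over long times.
Outside some degenerate cases, this can be read off from a few polynomials in the
tableau (Theorem~\ref{thm:two}). The answer to the question about convexity then
depends on the integrator. As $r$ grows, strong convexity lowers the exponent of
Heun's third-order method from $2/3$ towards $1/2$, while the classical
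fourth-order method stays at $5/8$.

\section{Related work}
Direct RK discretization was proposed in~\cite{zmsj} and applied in~\cite{zsj} to
the quasi-strongly convex class of~\cite{nng}. Other algorithms reach the rate
$\sqrt Q$ on this class by line search, up to a logarithm~\cite{hss}, by
randomization~\cite{ww}, or under a lower curvature bound~\cite{hadr}. On convex
objectives, extragradient-type discretizations of the undamped flow also give
accelerated methods~\cite{fw,wsf}. Our lower bounds concern the algorithm
of~\cite{zsj}; they are not oracle lower bounds.

The closest results concern momentum methods with one gradient per step.
Goujaud, Taylor and Dieuleveut~\cite{gtd} showed that Polyak's method is either
slow on a quadratic or cycles on another strongly convex function. We borrow this
dichotomy and their use of cycles on roots of unity. They meet bounds on higher
derivatives by dilation, which increases the initial error. Orvieto~\cite{orv}
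fixes a bound on that error. Using modified energies of the Verlet scheme, he
proves that Polyak's method takes $O(Q^{3/4})$ steps on strongly convex functions
with a Lipschitz Hessian, and $\Theta(\sqrt Q\log Q)$ steps on an analytic class.
Pasechnyuk-Vilensky and Tak\'a\v c~\cite{pt} identify half a step of extrapolation
as the threshold for acceleration on smooth strongly convex functions. Our
condition $\sigma<0$ below is its RK analogue. They also use an extra coordinate
to start hard trajectories from rest, as we do.

Energy drift of non-symplectic integrators is a known
phenomenon~\cite{fhp,hlw}, and order conditions for the one-step energy error are
derived in~\cite{bkr}. Our treatment of energy differences as total differences
plus a remainder follows the analysis of multistep methods in~\cite{hl}.
What is new here, to our knowledge, is the exact complexity of RK methods in the
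setting of~\cite{zsj}. The lower bounds turn a drift into an exact nonconvergent
run inside the prescribed neighborhood. The upper bounds show that a
dissipative leading term can dominate the error terms of all orders below $r$.

\section{Preliminaries}
We first fix notation for the integrators, and then introduce the coefficients
that appear in our criteria.

\subsection{Runge--Kutta integration}
An explicit RK method is given by a strictly lower triangular matrix $A=(a_{ij})$
and weights $b$ with $\sum_ib_i=1$. Its nodes are $c=A\mathbf1$, and we put
$\bar b=A^Tb$. One step for $\dot y=F(y)$ is
\[
Y_i=y+h\sum_ja_{ij}F(Y_j),\qquad \Phi_h(y)=y+h\sum_ib_iF(Y_i).
\]
The method has order $s$ if $\Phi_h$ differs from the exact flow $\varphi_h$ by
$O(h^{s+1})$ for all smooth $F$. We use the polynomials
\[
P_i(z)=\big((I-zA)^{-1}\mathbf1\big)_i,\qquad
B_i(z)=\big(b^T(I-zA)^{-1}\big)_i,\qquad P(z)=1+z\sum_ib_iP_i(z).
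\]
On $\dot y=\lambda y$, the stages are $P_i(h\lambda)y$ and the step is
$P(h\lambda)y$.

\subsection{Drift coefficients}
Define $\delta_i,\delta_i',m_i,m_i'$ by
\begin{equation}\label{eq:gen}
\begin{aligned}
e^{-c_iz}P_i(z)&=1-\delta_iz^2-\delta_i'z^3+O(z^4),\\
e^{-c_iz}\big(B_i(-z)P(z)-b_iP_i(z)\big)&=m_iz+m_i'z^2+O(z^3).
\end{aligned}
\end{equation}
Thus $\delta_i=c_i^2/2-(Ac)_i$ and $m_i=b_i(1-c_i)-\bar b_i$.

\begin{definition}
Let $\sigma=\sum_im_i=1-2b^Tc$, which vanishes exactly for methods of order at
least two. When $\sigma=0$, let $\beta=\sum_im_i\delta_i$ and define $\alpha$ by
\[
|P(\ii t)|^2=1+(\alpha+\beta)t^4+O(t^6).
\]
For a method of order $s\ge4$, let $k=\lceil s/2\rceil$ and let $\kappa_s$ be the
coefficient of $z^{s+1-2k}$ in $\sum_i(m_i+m_i'z)(\delta_i+\delta_i'z)^{k-1}$.
\end{definition}

Since $\alpha+\beta=\frac14-2b^TAc+2b^TA^2c$, we have, with componentwise products,
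\begin{equation}\label{eq:alpha}
\alpha=\tfrac14-\tfrac12b^Tc^2-b^TAc+\tfrac12b^Tc^3-b^T(c\,Ac)
+\tfrac12b^TAc^2+b^TA^2c .
\end{equation}

\section{Main results}
We describe the algorithm, state the two theorems, and reduce them to lemmas
proved at the end of the section.

\subsection{Algorithm}
Normalize $L=1$, $x^*=0$ and $f(0)=0$, and put $\eps=Q^{-1/2}$, so that
$\mu=\eps^2$. After time is multiplied by $\sqrt Q$, the system of~\cite{zsj} is
\begin{equation}\label{eq:ode}
y=(x,v),\qquad \dot y=F(y)=\big(v,\,-2\eps v-\nabla f(x)\big).
\end{equation}
The algorithm starts at $y_0=(x_0,0)$ and iterates $y_{n+1}=\Phi_h(y_n)$ with a
constant step $h$. The Lyapunov function of~\cite{zsj} is $\cE=QW$, where
\[
W=2f(x)+\tfrac12|v|^2+\tfrac12|v+\eps x|^2=2\cH+\cK,\qquad
\cH=f(x)+\tfrac12|v|^2,\qquad \cK=\eps\inner{x,v}+\tfrac{\eps^2}2|x|^2 .
\]
Constants $C$, and those implied by $O$ and $\Theta$, depend only on the method
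and on $r$. We always take $Q$ larger than such a constant. Since
$|\nabla f|^2\le2f$,
\begin{equation}\label{eq:basic}
|v|+|\nabla f(x)|+\eps|x|+|\nabla W|\le C\sqrt W,\qquad |\nabla^2W|\le C.
\end{equation}
Completing a square gives
\begin{equation}\label{eq:square}
3|v|^2+\eps\inner{x,v}+f(x)+\tfrac{\eps^2}2|x|^2\ge W/2 .
\end{equation}
Hence, as in~\cite{zsj}, the exact flow satisfies
$\dot W=-\eps(3|v|^2+\eps\inner{x,v}+\inner{x,\nabla f})\le-\eps W/2$.

\subsection{Convergence analysis}
\begin{definition}
For $R\ge1$, let $T_r(Q,R)$ be the infimum of the $T>0$ for which some step $h>0$
guarantees
\begin{equation}\label{eq:goal}
W(y_n)\le4\cdot2^{-n/T}\,W(y_0)\quad\text{for all }n,
\end{equation}
in every dimension, for every $f$ satisfying Assumptions~\ref{as:qsc}
and~\ref{as:smooth}, and for every $x_0$ with $W(y_0)\le R^2$. Define
$T_r^{\rm cvx}\le T_r$ in the same way for $\mu$-strongly convex $f$.
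\end{definition}

The neighborhood $\cE(y_0)\le Q$ of~\cite{zsj} is the case $R=1$. Put
\[
\cT_p(Q,R)=\min\big\{Q,\ Q^{\frac12+\frac1{2p}}R^{1-\frac1p}\big\}.
\]

\begin{theorem}\label{thm:one}
For every explicit RK method of order $s$, every $r\ge1$ and every $R\ge1$,
\[
C^{-1}\,\cT_r(Q,R)\le T_r(Q,R)\le C\,\cT_{\min\{r,s\}}(Q,R).
\]
If $s\ge2$, the lower bound also holds for $T_r^{\rm cvx}$.
\end{theorem}

Under the assumption $r=s$ of~\cite{zsj}, the bounds match. For $s\ge2$ the
algorithm then takes $o(Q)$ steps exactly when the allowed initial value $QR^2$
of $\cE$ is $o(Q^2)$, with or without convexity.

The second theorem treats additional smoothness. We say that a method has
\emph{index} $q\in\{1,2,\dots,\infty\}$ if
\[
T_r(Q,1)=\Theta\Big(Q^{\frac12+\frac1{2\min\{r,q\}}}\Big)
\quad\text{for every fixed }r\ge1 .
\]
The \emph{convex index} is defined in the same way from $T_r^{\rm cvx}$.

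\begin{theorem}\label{thm:two}
Consider an explicit RK method. In (b) and (c), assume that all $b_i\ge0$.
\begin{enumerate}
\item[(a)] If $\sigma>0$, the index and the convex index are $1$.
\item[(b)] If $\sigma<0$, the index is $\infty$.
\item[(c)] Let $\sigma=0$. The index is $3$ if $\alpha>0$ or $\beta\ne0$. The convex
index is $3$ if $\max\{\alpha,\beta\}>0$, and it is $\infty$ if
$\max\{\alpha,\beta\}<0$.
\item[(d)] If the method has order $s\ge4$ and $\kappa_s\neq0$, the index and the
convex index are $s$.
\end{enumerate}
\end{theorem}

Two remarks may help in reading these results. First, the lower bounds come from
actual failure. If the step is too large, there is a $C^\infty$ objective in
dimension at most five, depending on $h,Q,R,r$, on which the algorithm does not
converge. Second, the coefficients have an informal meaning. With
$g=\nabla f(x(t))$, a method with $\sigma=0$ gains energy at the average rate
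$h^3(\alpha|\dot g|^2+\beta\nabla^2f[g,g])$, and convexity fixes the sign of the
second term. A fourth-order method gains at the rate
$h^4\kappa_4\nabla^2f[g,\dot g]$. This changes sign under time reversal, so
convexity cannot fix its sign.

\subsection{Proof of main theorems}
\emph{Upper bounds.} Lemma~\ref{lem:local}, with $p=1$ and with
$p=\min\{r,s\}$, gives the upper bound in Theorem~\ref{thm:one}. This also covers
parts (a) and (d) of Theorem~\ref{thm:two}, part (b) for $r=1$, and part (c) for
$r\le2$. Lemmas~\ref{lem:gain} and~\ref{lem:restart} give the remaining cases. For
the index $3$ we apply them with $r=3$, since the class shrinks as $r$ grows.

\emph{Lower bounds.} Suppose that $h$ guarantees~\eqref{eq:goal} on the class in
question. By Lemma~\ref{lem:quad}, $h\le C$ and $T\ge1/(C\eps h)$. In particular
$\eps h$ is small. It remains to show that large steps fail.

The lemmas construct a potential $\hat U$ and a point $\hat x$ with
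$|\hat x|+\hat U(\hat x)\le C$. The potential is $\theta^2$-quasi-strongly convex,
or $\theta^2$-strongly convex. The method with step $\eta$, applied to
$\ddot x+2\theta\dot x+\nabla\hat U(x)=0$ from rest at $\hat x$, does not converge.
If $\eta\theta=\eps h$, set
\[
\omega=\eta/h=\eps/\theta,\qquad f(x)=\Lambda^2\,\hat U(\omega x/\Lambda).
\]
The map $(x,v)\mapsto(\Lambda x/\omega,\Lambda v)$ turns that run into a run of the
algorithm on $f$ with step $h$. The modulus of $f$ is $\omega^2\theta^2=\mu$. Also
$W(y_0)\le C\Lambda^2$, which is at most $R^2$ when $\Lambda$ is a small constant
times $R$. So $h$ fails whenever $\Lambda^{2-j}\omega^j\sup|\nabla^j\hat U|\le1$ for
$2\le j\le r+1$.

For Theorem~\ref{thm:one}, take $K$ from Lemma~\ref{lem:resonant}. Choose
$\eta\in[\sqrt{K\eps h},2\sqrt{K\eps h}]$ with $2\pi/\eta$ an integer, and let
$\theta=\eps h/\eta\le\eta/K$. Lemmas~\ref{lem:resonant} and~\ref{lem:launch} give
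$|\nabla^j\hat U|\le C\eta^{2-j}$, so that
\[
|\nabla^jf|\le C\,\frac{\eps}{h}\,(Rh)^{2-j}.
\]
A step that does not fail therefore satisfies
$h\le C\max\{\eps,(\eps R^{1-r})^{1/r}\}$, and $T\ge\cT_r/C$ follows.

For a finite index $q$ in Theorem~\ref{thm:two}, take $\theta(\eta)$ from
Lemma~\ref{lem:smooth}. By continuity, $\eta\theta(\eta)=\eps h$ has a small
solution, and then $\omega^{q+1}\le C\eps/h^q$. Lemma~\ref{lem:launch} gives
$|\nabla^jf|\le C\omega^j$. Hence $h\le C\eps^{1/q}$ and
$T\ge Q^{1/2+1/(2q)}/C$. Together with Theorem~\ref{thm:one}, this proves all the
lower bounds. \qed

\subsection{Technical lemmas for the lower bounds}
\begin{lemma}\label{lem:quad}
If $h$ guarantees~\eqref{eq:goal} for $f=x^2/2$ and $f=\eps^2x^2/2$, then $h\le C$
and $T\ge1/(C\eps h)$.
\end{lemma}
\begin{proof}
For the first function, both eigenvalues $\lambda$ of~\eqref{eq:ode} have modulus
one. As $P$ is a nonconstant polynomial, $|P(h\lambda)|>1$ for $h>C$. For the
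second function, each step multiplies $v+\eps x$ by $P(-\eps h)\ge e^{-2\eps h}$,
and $W\ge\frac12(v+\eps x)^2$.
\end{proof}

We now study the method with step $\eta$ on
\begin{equation}\label{eq:test}
\dot x=v,\qquad \dot v=-2\theta v-\nabla U(x).
\end{equation}
We use two geometries, both viewed as real Euclidean spaces. The first is
$\mathbb C$ with $J=\ii$ and $\bar x=1$. The second is $\mathbb C^2$ with
$J=\mathrm{diag}(\ii,2\ii)$ and $\bar x=(1,1)$. Let $U_0(x)=\frac12|Jx|^2$. For
$U=U_0$ and $\theta=0$, the circle $e^{tJ}\bar x$ solves~\eqref{eq:test}.

Call a $C^\infty$ function $U$ \emph{$\nu$-admissible} if it is
$\nu$-quasi-strongly convex with minimum $U(0)=0$, and
$|\nabla U-\nabla U_0|\le1$. Any $C^1$-small perturbation of $U_0$ supported near
the circle is $\frac12$-admissible, because
$\inner{\nabla U_0,x}-U_0\ge|x|^2/2$. A \emph{rotating orbit} is a sequence of
iterates of the form $e^{n\eta J}y$ with $0<|y|\le3$. Fix a smooth
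$\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on
$[1,\infty)$.

The first construction pushes the ball exactly where the gradient is sampled.

\begin{lemma}\label{lem:resonant}
There is a constant $K\ge1$ with the following property. If $2\pi/\eta$ is a large
integer and $0<\theta\le\eta/K$, then some $\frac12$-admissible $U$ on $\mathbb C$
has a rotating orbit and satisfies $|\nabla^jU|\le C_j\eta^{2-j}$ for $j\ge2$. If
$s\ge2$, then $U$ is $\frac12$-strongly convex.
\end{lemma}
\begin{proof}
Distinct points of the finite set $\Gamma=\{e^{\ii\eta(n+c_j)}\}_{n,j}$ are at
least $3\rho\eta$ apart, where $\rho\in(0,1)$ depends only on the nodes. For
$a\in\mathbb C$, put
\[
U(x)=\tfrac12|x|^2+\sum_{\zeta\in\Gamma}
\chi_0\Big(\frac{|x-\zeta|}{\rho\eta}\Big)\inner{a\zeta,x-\zeta}.
\]
This function is invariant under rotation by $\eta$, and $\nabla U(x)=x+a\zeta$
when $|x-\zeta|\le\rho\eta/2$.

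Let $\Psi(v,a)$ be the step from $(1,v)$ in which the gradient at the $j$th stage
position $X_j$ is replaced by $X_j+ae^{\ii\eta c_j}$. The map
\[
(v,a)\mapsto\eta^{-1}\big(\Psi(v,a)-e^{\ii\eta}(1,v)\big)
\]
is affine. As $\eta\to0$, it tends to the invertible map $(v-\ii,\,-1-a-\ii v)$.
Its value at $(\ii,0)$ is $O(\theta+\eta^s)$. It therefore has a zero with
$|v-\ii|+|a|\le C(\theta+\eta^s)\le C\eta$, where $C$ is independent of $K$.

At this zero, $X_j=1+\eta c_jv+O(\eta^2)=e^{\ii\eta c_j}+O(\eta^2)$. So the
substituted gradients are the true ones, and invariance gives a rotating orbit.
The $j$th derivative of $U-U_0$ is $O(|a|\eta^{1-j})$ for $j\ge0$. This proves
admissibility and the derivative bounds. The Hessian of $U-U_0$ is
$O(K^{-1}+\eta^{s-1})$, so its norm is at most $\frac12$ if $s\ge2$ and $K$ is
large.
\end{proof}

The second construction has no small length scale. It relies on the energy error
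of the method itself.

\begin{lemma}\label{lem:defect}
Let $s,k\ge2$ and $\tau\in\reals$, and let $\ell$ be a linear form with
$\ell(J\bar x)=0$. Let $U=U_0+\phi$, where $\phi$ is smooth, invariant under all
$e^{tJ}$, and satisfies $\phi(\bar x+u)=\tau\ell(u)^k/k+O(|u|^{k+1})$. Put
$\bar g=-J^2\bar x$, $\ell_1=\ell(\bar g)$ and $\ell_2=\ell(J\bar g)$. For
$\theta=0$, one step from $\bar y=(\bar x,J\bar x)$ changes $U+\frac12|v|^2$ by
\[
\cD(\eta)=|P(\eta J)J\bar x|^2-|J\bar x|^2
+\tau\eta^{2k}\sum_i(m_i\ell_1+\eta m_i'\ell_2)
(\delta_i\ell_1+\eta\delta_i'\ell_2)^{k-1}+O(\eta^{2k+2}).
\]
Here the implied constant may depend on $\phi$.
\end{lemma}
\begin{proof}
The stage positions satisfy $X_i=e^{c_i\eta J}\bar x+O(\eta^2)$, so
$\nabla\phi(X_i)=O(\eta^{2k-2})$. Forces enter positions with a factor $\eta^2$.
Hence $X_i=P_i(\eta J)\bar x+O(\eta^4)$, and~\eqref{eq:gen} gives
\begin{equation}\label{eq:stage}
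e^{-c_i\eta J}X_i=\bar x+\eta^2(\delta_i\bar g+\eta\delta_i'J\bar g)+O(\eta^4).
\end{equation}
The map $\mathcal L(x,v)=(v,J^2x)$ is skew-adjoint for the inner product with
squared norm $|Jx|^2+|v|^2$, and $\mathcal L^j\bar y=J^j\bar y$. The new state is
\[
P(\eta J)\bar y-\eta\sum_iB_i(\eta\mathcal L)\,\big(0,\nabla\phi(X_i)\big).
\]
The second term has squared norm $O(\eta^{4k-2})$. The new position is within
$O(\eta^3)$ of the circle, so $\phi$ is $O(\eta^{3k})$ there. Both quantities are
$O(\eta^{2k+2})$. Thus, up to this error, $\cD$ is
$|P(\eta J)J\bar x|^2-|J\bar x|^2$ plus the cross term
\[
-\eta\sum_i\inner{JB_i(-\eta J)P(\eta J)\bar x,\ \nabla\phi(X_i)}.
\]
Invariance gives $\inner{JX_i,\nabla\phi(X_i)}=0$. Subtract $b_iJX_i$ from the
first argument and rotate both arguments by $e^{-c_i\eta J}$. By~\eqref{eq:gen},
the cross term equals
\[
\eta^2\sum_i\inner{m_i\bar g+\eta m_i'J\bar g+O(\eta^2),\
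\nabla\phi(e^{-c_i\eta J}X_i)}.
\]
Now insert~\eqref{eq:stage} into
$\nabla\phi(\bar x+u)=\tau\ell(u)^{k-1}\ell+O(|u|^k)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Assume one of the following:
\begin{enumerate}
\item[(i)] $\sigma>0$ and $q=1$;
\item[(ii)] $\sigma=0$, $\max\{\alpha,\beta\}>0$ and $q=3$;
\item[(iii)] $s\ge4$, $\kappa_s\ne0$ and $q=s$;
\item[(iv)] $\sigma=0$, $\beta<0$ and $q=3$.
\end{enumerate}
There are $\nu,\theta_0>0$ and a continuous function
$\theta(\eta)=\theta_0\eta^q(1+O(\eta))$ such that, for all small $\eta$, some
$\nu$-admissible potential has a rotating orbit at friction $\theta(\eta)$. Its
derivatives of each order $j\ge2$ are bounded uniformly in $\eta$. In cases
(i)--(iii) it is $\nu$-strongly convex.
\end{lemma}
\begin{proof}
\emph{The potential.} A point near the circle is uniquely of the form
$e^{tJ}(\bar x+u)$ with $t$ modulo $2\pi$ and $u\perp J\bar x$ small. The coordinate
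$u$ is smooth and invariant. For small $\rho$, take a smooth cutoff
$0\le\chi\le1$ that equals $1$ near $0$, is supported in $[0,\rho]$, and satisfies
$|t\chi'(t)|+|t^2\chi''(t)|\le\rho$. A slowly varying function of $\log t$ will do.
Let
\[
\phi=\tau\chi(|u|)\,\ell(u)^k/k,\qquad U=U_0+\phi .
\]
At $\bar x+u$, the differential of the coordinate $u$ is the orthogonal
projection onto $(J\bar x)^\perp$, up to $O(|u|)$. Hence $\phi$ has the expansion
required in Lemma~\ref{lem:defect}, and it is $O(\rho)$ in $C^1$. Its Hessian at
$\bar x+u$ is $\tau\chi\,\ell\otimes\ell+O(\rho)$ if $k=2$, and $O(\rho)$ if
$k\ge3$. For fixed $\tau$ and small $\rho$, the potential $U$ is therefore
admissible. It is strongly convex if $k\ge3$ or
$-J^2+\tau\,\ell\otimes\ell\succ0$.

\emph{The sign.} We arrange that $\cD(\eta)=D_0\eta^{q+1}+O(\eta^{q+2})$ with
$D_0>0$. Except for even $s$ in (iii), we work in $\mathbb C$ with
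$\ell=\mathrm{Re}$, so $\ell_1=1$ and $\ell_2=0$.

In case (i), take $\tau=0$. Then
$\cD=|P(\ii\eta)|^2-1=\sigma\eta^2+O(\eta^4)$. In cases (ii) and (iv), take $k=2$.
Then $D_0=\alpha+(1+\tau)\beta$. This is positive for some $\tau>-1$ in (ii), and
for very negative $\tau$ in (iv). In case (iii) with $s=2k-1$, we have $k\ge3$, and
$D_0$ is affine in $\tau$ with slope $\kappa_s$. So it can be made positive.

In case (iii) with $s=2k$, work in $\mathbb C^2$. The vectors
$J\bar x,\bar g,J\bar g$ are linearly independent, so we may take
$\ell_1=\ell_2=1$. The difference $|P(\eta J)J\bar x|^2-|J\bar x|^2$ is even in
$\eta$ and is $O(\eta^{s+1})$, hence $O(\eta^{s+2})$. The coefficient of $\eta^s$ in
$\cD$ vanishes because the method has order $s$. Thus $D_0=\tau\kappa_s$, and we
take $\tau$ small with the sign of $\kappa_s$.

\emph{The orbit.} Add $\chi(|u|)\inner{a,u}$ to $U$, where $a\perp J\bar x$. This
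preserves invariance and adds $a$ to the gradient at $\bar x$. The map
\[
(v,a,\theta)\mapsto\eta^{-1}\big(\Phi_\eta(\bar x,v)-e^{\eta J}(\bar x,v)\big)
\]
extends smoothly to $\eta=0$, where it equals
$(v-J\bar x,\ J^2\bar x-a-2\theta v-Jv)$. At $(J\bar x,0,0)$ this limit vanishes and
has an invertible Jacobian. At that point the map is $O(\eta^s)$, since the circle
is an exact solution. The implicit function theorem gives a smooth family of zeros
$(v,a,\theta)=(J\bar x,0,0)+O(\eta^s)$. Each zero yields a rotating orbit. As
$a\to0$, the properties of $U$ persist with a fixed $\nu>0$.

The energy is constant on a rotating orbit. Without friction, its one-step change
would be $\eta^{s+1}$ times a smooth function of $(v,a,\eta)$, and hence
$\cD(\eta)+O(\eta^{2s+1})$. Friction adds $-2\theta\eta(|v|^2+O(\eta))$. Therefore
\[
2\theta\eta\,|J\bar x|^2(1+O(\eta))=\cD(\eta)+O(\eta^{2s+1}).
\]
In all four cases $q+2\le2s+1$, which gives the stated form of $\theta(\eta)$.
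\end{proof}

The algorithm starts from rest, so we must steer it onto these orbits. They may
be unstable, and the landing has to be exact.

\begin{lemma}\label{lem:launch}
Fix $\nu>0$ and let $\eta,\theta>0$ be small. Suppose that a $\nu$-admissible $U$
has a rotating orbit. Then there is a smooth $\hat U$ in one more variable such
that:
\begin{enumerate}
\item[(a)] $\hat U$ is $\theta^2$-quasi-strongly convex with minimum $\hat U(0)=0$,
and it is $\theta^2$-strongly convex if $U$ is $\nu$-strongly convex;
\item[(b)] $|\nabla^j\hat U|\le\sup|\nabla^jU|+C_j$ for $j\ge2$;
\item[(c)] the iteration for $\hat U$, started from rest at some $\hat x$ with
$|\hat x|+\hat U(\hat x)\le C$, does not converge.
\end{enumerate}
The constants and the smallness threshold do not depend on $U$, $\eta$ or $\theta$.
\end{lemma}
\begin{proof}
The new variable acts as a clock. Fix a smooth $w$ with $w=0$ on $(-\infty,0]$,
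$0\le w''\le1$, and $w''=1$ on $[1,\infty)$. The solution of $\ddot\xi=-w'(\xi)$
from rest at $4$ has $\dot\xi<0$ for $t>0$, and reaches $-1$ at some time $t_1$.
Fix a smooth $\lambda(t)$ that passes from $0$ to $1$ while $2<\xi(t)<3$.

For a state $p$, let $x_p$ solve $\ddot x=J^2x$ with state $p$ at time $t_1$. Define
a smooth $u_p$, supported in $[2,3]$ and linear in $p$, by
\[
u_p(\xi(t))=\Big(\frac{d^2}{dt^2}-J^2\Big)\big(\lambda(t)x_p(t)\big).
\]
The solution of $\ddot x=J^2x+u_p(\xi(t))$ from rest at $0$ is $\lambda x_p$, so it
has state $p$ at time $t_1$. We restrict to $|p|\le C_0+4$, with $C_0$ specified
below. For a large constant $Z$, set
\[
\hat U(x,z)=U(x)+\tfrac{\theta^2}2z^2+Z^2w(z/Z)
-\chi_0(|x|/Z)\inner{u_p(z/Z),x},\qquad \hat x=(0,4Z).
\]

The last term is $Z$ times a compactly supported smooth function of $(x,z)/Z$.
Its Hessian is $O(1/Z)$, and it changes $\inner{\nabla\hat U,(x,z)}-\hat U$ by
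$O(Z)$. On its support, $\zeta=z/Z$ lies in $[2,3]$. There the term $Z^2w(\zeta)$
contributes $1$ to $\partial_z^2\hat U$, and it contributes
$Z^2(\zeta w'-w)\ge\frac32Z^2$ to $\inner{\nabla\hat U,(x,z)}-\hat U$. Both of these
contributions are nonnegative everywhere. This proves (a) for large $Z$ and small
$\theta$. Once $Z$ is fixed, (b) and the bound on $\hat x$ are clear.

Consider the first $n_1=\lceil t_1/\eta\rceil$ steps. The clock obeys
$\ddot\zeta=-w'(\zeta)-2\theta\dot\zeta-\theta^2\zeta+O(1/Z)$. By the discrete
Gr\"onwall inequality, its iterates and stages follow $(\xi,\dot\xi)$ within
$O(\eta+\theta+1/Z)$. The coupling force on $x$ is bounded uniformly in $Z$. So are
the iterates and stages of $x$, and the cutoff is inactive for large $Z$. Thus $x$
is integrated according to $\ddot x=J^2x+u_p(\xi(t))$, with additional stage forces
of size at most $1+O(\eta+\theta+1/Z)$.

Let $\Psi(p)$ be the state $(x,v)$ after $n_1$ steps. Gr\"onwall's inequality gives
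\[
|\Psi(p)-p|\le C_0+O(\eta+\theta+1/Z)\le C_0+1 .
\]
Here $C_0$ bounds the response of the linear scheme to stage forces of norm at
most one, so it depends only on $t_1$, $J$ and the method. Let $y$ be a point of the
rotating orbit. The continuous map $p\mapsto p-\Psi(p)+y$ sends the ball
$|p|\le C_0+4$ into itself. Brouwer's theorem gives a $p$ with $\Psi(p)=y$, and we
use this $p$.

It remains to check that the clock never returns. At step $n_1$, both $z$ and
$z_1=\dot z+\theta z$ are negative, and $z/z_1\ge1/C$. For $z<0$ the system
decouples, with $\dot z=-\theta z+z_1$ and $\dot z_1=-\theta z_1$. The stage values
of this linear system are $P_i(-\theta\eta)z+\eta P_i'(-\theta\eta)z_1$, which are
negative for small $\eta$. One step multiplies $z_1$ by $P(-\theta\eta)>0$ and
increases $z/z_1$ by $\eta P'(-\theta\eta)/P(-\theta\eta)>0$. By induction the
system stays decoupled, and $(x,v)$ follows the rotating orbit forever.
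\end{proof}

\subsection{Technical lemmas for the upper bounds}
\begin{lemma}\label{lem:local}
Let $1\le p\le\min\{r,s\}$ and $h=\gamma(\eps R^{1-p})^{1/p}$, with $\gamma$ a small
constant. If $W(y)\le R^2$, then $W(\Phi_h(y))\le(1-\eps h/4)W(y)$.
\end{lemma}
\begin{proof}
Let $u=\sqrt{W(y)}\le R$. Regard the stages as functions of the step
$t\in[0,h]$, and put $K_i=F\circ Y_i$. Then $|K_i|\le Cu$ and
$Y_i^{(j)}=\sum_la_{il}(jK_l^{(j-1)}+tK_l^{(j)})$. Induction on $i$ gives
\[
|Y_i^{(j)}|+|K_i^{(j)}|\le CuR^{j-1}\qquad(1\le j\le p),
\]
because a term with $l$ factors in Fa\`a di Bruno's formula is at most
$Cu^lR^{j-l}$. The same bounds hold for $F\circ\varphi_t$, by induction on $j$.
So $\Phi_t(y)$ and $\varphi_t(y)$ equal polynomials of degree $p$ in $t$, up to
$CuR^{p-1}t^{p+1}$. The two polynomials agree by the order conditions. Hence
$|\Phi_h(y)-\varphi_h(y)|\le C\gamma^p\eps hu$. By~\eqref{eq:basic},
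$W(\Phi_h(y))\le(e^{-\eps h/2}+C\gamma^p\eps h)W(y)$.
\end{proof}

To go beyond the order, we sum the energy error over many steps. From now on,
\[
r\ge2,\qquad h=\gamma\eps^{1/r}\ \text{ with }\ 0<\gamma\le1,\qquad
N_*=\lceil9/(\eps h)\rceil .
\]
The constants $C$ do not depend on $\gamma$. A \emph{window} consists of iterates
$y_0,\dots,y_N$ with $N\le N_*$ and $W(y_n)\le M\le2$, where the initial velocity
is arbitrary. Note that
\begin{equation}\label{eq:count}
Nh^{r+1}\le C\gamma^r,\qquad Nh^r\le N\eps\le C/h.
\end{equation}
Since $W(y_{n+1})\le(1+Ch)W(y_n)$, we have $W\le CM$ for any fixed number of
further steps.

We suppress the index $n$ and write $\Delta$ for the forward difference. Let
$Y_i=(X_i,V_i)$, $g=\nabla f(x)$, $g_i=\nabla f(X_i)$ and $G_i=g_i+2\eps V_i$. The
method reads
\begin{equation}\label{eq:rkn}
\Delta x=hv-h^2\sum_j\bar b_jG_j,\qquad \Delta v=-h\sum_jb_jG_j,\qquad
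X_i=x+hc_iv-h^2\sum_j(A^2)_{ij}G_j .
\end{equation}
For sequences, put $(u,u')=\sum_{n<N}\inner{u_n,u_n'}$ and $\|u\|^2=(u,u)$. If the
entries are $O(\sqrt M)$, shifting the range of summation by a fixed amount changes
$(u,u')$ by $O(M)$. Let $\Xi=\sqrt{M/h}$. By~\eqref{eq:count}, a sequence with
entries $O(\eps\sqrt M)$ has norm $O(\Xi)$. Finally, define
\[
E=\sum_{j=0}^{r-1}\frac{(-\Delta)^j}{j+1},\qquad D=\Delta E,\qquad
I_t=\sum_{j=0}^r\binom tj\Delta^j,\qquad \psi=\nabla^2f[\nabla f,\nabla f].
\]
Given a sequence, $D$ differentiates its interpolating polynomial of degree $r$
at $0$, and $I_t$ evaluates that polynomial at $t$.

\begin{lemma}\label{lem:calc}
On a window, for bounded $t$ and any $\rho>0$,
\begin{align}
|\Delta^jX_i|+|\Delta^jg_i|&\le Ch^j\sqrt M\qquad(1\le j\le r),\label{eq:c1}\\
D[f(X_i)]&=\inner{g_i,DX_i}+O(h^{r+1}M),\label{eq:c2}\\
I_tg&=\nabla f(I_tx)+O(h^r\sqrt M),\label{eq:c3}\\
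I_t[\psi(x)]&=\psi(I_tx)+O(h^{r-1}M),\label{eq:c4}\\
\|\Delta^lg\|^2&\le\rho\|\Delta^{l-1}g\|^2+C_{\rho,l}\,\Xi^2\qquad(l\ge1).
\label{eq:c5}
\end{align}
\end{lemma}
\begin{proof}
Let $k\le r$, and suppose that $|\Delta^jF(Y_i)|\le Ch^j\sqrt M$ for $0\le j<k$ and
all $i$. This holds for $k=1$. The difference $\Delta Y_i$ is $h$ times a linear
combination of values $F(Y_l)$ at two consecutive steps. So
$|\Delta^jY_i|\le Ch^j\sqrt M$ for $1\le j\le k$. The Newton polynomial
$\pi(t)=\sum_{j\le k}\binom tj\Delta^jX_i$ then has
$|\pi^{(j)}|\le Ch^j\sqrt M$ for $j\ge1$ and bounded $t$. Since $M\le2$, Fa\`a di
Bruno's formula gives $|(\nabla f\circ\pi)^{(j)}|\le Ch^j\sqrt M$ for
$0\le j\le r$. This bounds $\Delta^kg_i$, which closes the induction and
proves~\eqref{eq:c1}.

Now take $k=r$. We have $|(f\circ\pi)^{(r+1)}|\le Ch^{r+1}M$ and
$|(\psi\circ\pi)^{(r-1)}|\le Ch^{r-1}M$. The operators $D$ and $I_t$ are exact on
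polynomials of degree at most $r$. Taylor's theorem, applied to $f\circ\pi$,
$\nabla f\circ\pi$ and $\psi\circ\pi$, gives~\eqref{eq:c2}--\eqref{eq:c4}; recall
that $X_1=x$.

For $l\ge r$, inequality~\eqref{eq:c5} follows from~\eqref{eq:c1}
and~\eqref{eq:count}. For $l<r$, summation by parts and Young's inequality give
$\|\Delta^lg\|^2\le\frac\rho2\|\Delta^{l-1}g\|^2+C_\rho(\|\Delta^{l+1}g\|^2+M)$.
By downward induction, the last term is at most
$\frac12\|\Delta^lg\|^2+C_\rho'\Xi^2$.
\end{proof}

We measure how far each stage lies from the interpolated trajectory by
\[
d_i=X_i-I_{c_i}x,\qquad e_i=g_i-\nabla f(I_{c_i}x),\qquad
\|e\|=\sum_i\|e_i\|,\qquad \cA=\|\Delta g\|+\|e\|+\Xi .
\]
Then $|e_i|\le|d_i|$. By~\eqref{eq:c3}, both $g_i$ and $G_i$ equal
$I_{c_i}g+e_i+O(\eps\sqrt M)$. From~\eqref{eq:rkn} and
$\Delta^2x=-h^2\sum_j(b_j+\bar b_j\Delta)G_j$, we get
$d_i=h^2\sum_jq_{ij}(\Delta)G_j$ for fixed polynomials $q_{ij}$. They satisfy
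$\sum_jq_{ij}(0)=-(Ac)_i+c_ib^Tc+\binom{c_i}2$, which is $\delta_i$ when
$\sigma=0$. Consequently,
\begin{equation}\label{eq:d}
\begin{gathered}
\|G_i-g\|\le C\cA,\qquad |d_i|\le Ch^2\sqrt M,\qquad
\|d_i\|\le Ch^2(\|g\|+\|e\|+\Xi),\\
\|d_i-h^2\delta_ig\|\le Ch^2\cA\quad\text{if }\sigma=0 .
\end{gathered}
\end{equation}
The next lemma bounds the energy that the integrator adds during a window,
\[
\cG=\cH(y_N)-\cH(y_0)+2\eps h\|v\|^2 .
\]

\begin{lemma}\label{lem:balance}
There is a constant $\alpha_1$, equal to $\alpha$ if $\sigma=0$ and $r\ge4$, such
that for every $\rho>0$,
\[
\cG\le h^2\cQ+(C_\rho h+C\gamma^r)M,
\]
where
\[
\cQ=\sigma\|g\|^2+(\alpha_1+\rho)\|\Delta g\|^2
+\sum_i(m_i+\sigma b_i)(e_i,g)+C_\rho\|e\|^2 .
\]
\end{lemma}
\begin{proof}
Since $D=\Delta E$, the sum of $D[f(X_i)]$ over $n<N$ telescopes to
$f(x_N)-f(x_0)+O(hM)$. Also
\[
\Delta\tfrac12|v|^2=-h\sum_ib_i\inner{g_i,v+\tfrac12\Delta v}
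-2\eps h|v|^2+O(\eps h^2M).
\]
Together with~\eqref{eq:c2} and~\eqref{eq:count}, this gives
\[
\cG=\sum_ib_i\big(g_i,\,DX_i-hv-\tfrac h2\Delta v\big)+O((h+\gamma^r)M).
\]
By~\eqref{eq:rkn}, $DX_i-hv-\frac h2\Delta v=h^2\sum_jp_{ij}G_j$, where
\[
p_{ij}=\frac{1+\Delta/2-E}{\Delta}\,b_j-E\,(c_ib_j+\bar b_j)-D\,(A^2)_{ij}.
\]
This is a polynomial in $\Delta$ with constant term
$p_{ij}^0=(1-c_i)b_j-\bar b_j$. Using~\eqref{eq:count} once more,
\[
\cG=h^2\sum_{i,j}b_i\big(I_{c_i}g+e_i,\ p_{ij}(I_{c_j}g+e_j)\big)
+O((h+\gamma^r)M).
\]

The terms of the sum that are quadratic in $e$ are $O(\|e\|^2+M)$. Among the mixed
terms, the coefficient of $(e_i,g)$ is
$\sum_j(b_ip^0_{ij}+b_jp^0_{ji})=m_i+\sigma b_i$. Every other mixed term contains a
difference, which summation by parts moves onto $g$. These terms total at most
$\frac\rho2\|\Delta g\|^2+C_\rho(\|e\|^2+M)$.

It remains to treat the terms that are quadratic in $g$. Up to $O(M)$, the inner
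product of two shifts of $g$ depends only on the distance between the shifts.
Hence, for polynomials $\pi_1,\pi_2$, the form $(\pi_1(\Delta)g,\pi_2(\Delta)g)$
depends up to $O(M)$ only on the even part of its symbol
$\pi_1(e^{-z}-1)\pi_2(e^z-1)$. That even part is a polynomial in $2-2\cosh z$, and
$(2-2\cosh z)^l$ is the symbol of $\|\Delta^lg\|^2$. So these terms equal
$\sum_l\alpha_l\|\Delta^lg\|^2+O(M)$, with $\alpha_0=\sum b_ip^0_{ij}=\sigma$.
By~\eqref{eq:c5}, the terms with $l\ge2$ total at most
$\frac\rho2\|\Delta g\|^2+C_\rho\Xi^2$. Note that $h^2\Xi^2=hM$.

Finally, $-\alpha_1$ is the coefficient of $z^2$ in the symbol. For $r\ge4$, the
symbol is
\[
\sum_{i,j}b_ie^{(c_j-c_i)z}\Big[\big(1-\tfrac z3+\tfrac{z^2}{12}\big)b_j
-\big(1-\tfrac z2+\tfrac{z^2}{12}\big)(c_ib_j+\bar b_j)-z(A^2)_{ij}\Big]+O(z^3).
\]
When $b^Tc=\frac12$, its three parts have $z^2$ coefficients
\[
b^Tc^2-\tfrac16,\qquad
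b^TAc-\tfrac12\big(b^Tc^2+b^Tc^3+b^TAc^2\big)-\tfrac1{12},\qquad
b^T(c\,Ac)-b^TA^2c .
\]
By~\eqref{eq:alpha}, they add up to $-\alpha$.
\end{proof}

Convexity enters the upper bounds only through the following lemma.

\begin{lemma}\label{lem:convex}
Let $\sigma=0$ and $r\ge4$, and let $f$ be convex. Put
$\cB=\sum_{n<N}\psi(x_n)\ge0$ and $\cZ=\cA^2+h^2\cB$. Then
\[
\|e\|^2\le Ch^2\cZ,\qquad (e_i,g)=h^2\delta_i\cB+O(h\cZ).
\]
\end{lemma}
\begin{proof}
We first bound $\Omega=\sum_{n<N}|g|^4$ by a discrete Gagliardo--Nirenberg
argument. By~\eqref{eq:rkn},
\[
h\Omega=-(|g|^2g,\Delta v)-h\sum_jb_j(|g|^2g,G_j-g).
\]
The sequences $v$ and $g$ are bounded, and
$|\Delta(|g|^2g)|\le C(|g|^2|\Delta g|+|\Delta g|^2)$. Summation by parts in the
first term and~\eqref{eq:d} in the second give
$h\Omega\le C(\cA^2+\cA\sqrt\Omega)$. Hence $h^2\Omega\le C\cA^2$.

Fix $i$, and write $\tilde x=I_{c_i}x$, $\tilde g=\nabla f(\tilde x)$,
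$\tilde\psi=\psi(\tilde x)$ and $d_i=h^2\delta_i\tilde g+d'$. By~\eqref{eq:c3},
$\|\tilde g-g\|\le C\cA$. The bound on $\Omega$, together with~\eqref{eq:d},
\eqref{eq:c4} and~\eqref{eq:count}, gives
\begin{equation}\label{eq:sums}
h^2\sum_{n<N}|\tilde g|^4\le C\cA^2,\qquad \|d'\|\le Ch^2\cA,\qquad
h^2\sum_{n<N}\tilde\psi=h^2\cB+O(M).
\end{equation}

Let $H=\nabla^2f(\tilde x)$ and $H'=\nabla^3f(\tilde x)$. Since
$0\preceq H\preceq I$, we have $|H\tilde g|^2\le\tilde\psi$. Convexity and Taylor's
theorem also give
\[
0\le\nabla^2f(\tilde x\pm\tilde g)[\tilde g,\tilde g]
\le\tilde\psi\pm H'[\tilde g,\tilde g,\tilde g]+\tfrac12|\tilde g|^4,
\]
so $|H'[\tilde g,\tilde g,\tilde g]|\le\tilde\psi+|\tilde g|^4$. Now expand
$e_i=Hd_i+\frac12H'[d_i,d_i]+O(|d_i|^3)$. As $d'$ and $\tilde g$ are bounded,
\begin{align*}
|e_i|^2&\le C\big(h^4\tilde\psi+|d'|^2+h^8|\tilde g|^4\big),\\
|\inner{e_i,\tilde g}-h^2\delta_i\tilde\psi|
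&\le C\big(\tilde\psi^{1/2}|d'|+h^4(\tilde\psi+|\tilde g|^4)
+h^2|\tilde g|^2|d'|+|d'|^2\big)\\
&\le C\big(h^3\tilde\psi+h^4|\tilde g|^4+h^{-3}|d'|^2\big).
\end{align*}
Sum over $n$ and use~\eqref{eq:sums} and $M\le h\cZ$. We obtain
$\|e\|^2\le Ch^2\cZ$ and $(e_i,\tilde g)=h^2\delta_i\cB+O(h\cZ)$. Lastly,
$|(e_i,g-\tilde g)|\le C\|e\|\cA\le Ch\cZ$.
\end{proof}

\begin{lemma}\label{lem:gain}
For a small constant $\gamma$ and large $Q$, every window has $\cG\le M/100$ in
each of these cases:
\begin{enumerate}
\item[(i)] $\sigma<0$ and $r\ge2$;
\item[(ii)] $\sigma=0$ and $r=3$;
\item[(iii)] $\sigma=0$, $\alpha<0$, $\beta<0$, $r\ge4$, and $f$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:balance}, it suffices to show that
$h^2\cQ\le C(h+\gamma^r)M$ for some fixed $\rho$.

In case (i), take $\rho=1$. By~\eqref{eq:d}, $\|e\|\le Ch^2(\|g\|+\Xi)$.
By~\eqref{eq:c5},
$(\alpha_1+1)\|\Delta g\|^2\le\frac{|\sigma|}2\|g\|^2+C\Xi^2$. Hence
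$\cQ\le(\frac\sigma2+Ch^2)\|g\|^2+C\Xi^2\le C\Xi^2$.

In case (ii), take $\rho=1$. We have $|\Delta g|\le Ch\sqrt M$ and
$|e_i|\le Ch^2\sqrt M$. Hence $h^2\cQ\le CNh^4M\le C\gamma^3M$.

In case (iii), take $\rho=|\alpha|/2$. For small $h$, Lemma~\ref{lem:convex} gives
$\cZ\le C(\|\Delta g\|^2+h^2\cB+\Xi^2)$. Therefore
\[
\cQ\le\tfrac\alpha2\|\Delta g\|^2+\beta h^2\cB+Ch\cZ\le C\Xi^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:restart}
Suppose that all $b_i\ge0$ and that every window has $\cG\le M/100$.
Then~\eqref{eq:goal} holds for $R=1$ with $T=N_*=O(Q^{1/2+1/(2r)})$.
\end{lemma}
\begin{proof}
By~\eqref{eq:rkn} and~\eqref{eq:basic},
\[
\Delta\cK=\eps h\Big(|v|^2-\eps\inner{x,v}-\sum_ib_i\inner{x,g_i}\Big)
+O(\eps h^2W).
\]
Assumption~\ref{as:qsc} at $X_i=x+O(h\sqrt W)$ gives
$\inner{x,g_i}\ge f(x)+\frac{\eps^2}2|x|^2-ChW$. Since $b_i\ge0$,
inequality~\eqref{eq:square} yields $\Delta\cK-4\eps h|v|^2\le-\eps hW/4$ for
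small $h$.

Write $W_n=W(y_n)$ and let $0<W_0\le1$. On a window with $M=2W_0$, we get
\[
W_N+\frac{\eps h}4\sum_{n<N}W_n\le W_0+2\cG\le1.04\,W_0 .
\]
Then $W_{N+1}\le(1+Ch)W_N\le M$, so by induction the inequality holds for all
$N\le N_*$. Taking $N=N_*$ shows that some $n$ with $0<n<N_*$ has
$W_n\le\frac{4.16}9W_0\le W_0/2$. Repeating the argument from $y_n$ gives
$W_k\le1.04\cdot2^{-\lfloor k/N_*\rfloor}W_0$ for all $k$.
\end{proof}

\section{Examples}
Table~\ref{tab} applies Theorem~\ref{thm:two} to standard methods, all of which have
nonnegative weights. We give the calculation for the three methods named in the
abstract.

The extragradient method has $a_{21}=1$ and $b=(0,1)$, so $\sigma=-1$. By
Theorem~\ref{thm:one}, no explicit RK method has a better exponent on the
quasi-strongly convex class, for any $r$.

Heun's third-order method has $a_{21}=\frac13$, $a_{32}=\frac23$ and
$b=(\frac14,0,\frac34)$. Then $m=(\frac14,-\frac12,\frac14)$ and
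$\delta=(0,\frac1{18},0)$, so $\beta=-\frac1{36}$. Since
$|P(\ii t)|^2=1-t^4/12+O(t^6)$, we have $\alpha=-\frac1{18}$.

The classical fourth-order method has $a_{21}=a_{32}=\frac12$, $a_{43}=1$ and
$b=(\frac16,\frac13,\frac13,\frac16)$. Then $m=0$,
$m'=(0,\frac1{12},-\frac1{12},0)$ and $\delta=(0,\frac18,-\frac18,0)$, so
$\kappa_4=\frac1{48}$. For $r\ge5$, its worst case on strongly convex functions is
thus polynomially worse than that of Heun's method.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lclccc}
\hline
Method & $s$ & Coefficients & Bound in~\cite{zsj} & $T_r$ & $T_r^{\rm cvx}$\\
\hline
Euler & 1 & $\sigma=1$ & $1$ & $1$ & $1$\\
Extragradient & 1 & $\sigma=-1$ & $1$ & $\frac12+\frac1{2r}$
 & $\le\frac12+\frac1{2r}$\\
Explicit midpoint & 2 & $\alpha=\frac3{16},\ \beta=\frac1{16}$
 & $5/6$ & $2/3$ & $2/3$\\
Heun & 3 & $\alpha=-\frac1{18},\ \beta=-\frac1{36}$
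 & $3/4$ & $2/3$ & $\frac12+\frac1{2r}$\\
Ralston & 3 & $\alpha=-\frac5{96},\ \beta=-\frac1{32}$
 & $3/4$ & $2/3$ & $\frac12+\frac1{2r}$\\
Shu--Osher & 3 & $\alpha=\frac1{24},\ \beta=-\frac18$
 & $3/4$ & $2/3$ & $2/3$\\
Classical & 4 & $\kappa_4=\frac1{48}$ & $7/10$ & $5/8$ & $5/8$\\
$3/8$ rule & 4 & $\kappa_4=\frac1{72}$ & $7/10$ & $5/8$ & $5/8$\\
\hline
\end{tabular}
\caption{Exponents of $Q$ for $R=1$ and any fixed $r\ge4$. The last two columns are
exact, except for the entry marked $\le$.}
\label{tab}
\end{table}

Part (d) applies at every order $s\ge4$. Given any method of order $s$, add to
$\Phi_h(y)$ the term
\[
t\,h\sum_{j=0}^s(-1)^j\binom sjF\big(y+jhF(y)\big)=O(h^{s+1}).
\]
The result is an explicit method of order $s$. The old stages keep their
coefficients in~\eqref{eq:gen}, since the new weights are orthogonal to $1$ and
to $j$. The new stage with node $j$ and weight $b_*$ has $m=b_*(1-j)$,
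$m'=b_*(\frac12-j+j^2)$, $\delta=j^2/2$ and $\delta'=-j^3/3$. Its contribution to
$\kappa_s$ is $b_*$ times a polynomial in $j$ of degree exactly $s$. So $\kappa_s$
changes by a nonzero multiple of $t$, and it vanishes for only one value of $t$.

\section{Conclusion}
Under the assumptions of~\cite{zsj}, the exponent of direct RK discretization
improves to $\frac12+\frac1{2s}$ and no further. For smoother objectives, the sign
of the energy drift can matter more than the order. Convexity then improves the
exponent of some standard integrators and leaves that of others unchanged.

Our results concern a fixed tableau, a constant step and the friction
of~\cite{zsj}, and their constants depend on $r$. Theorem~\ref{thm:two} does not
determine the index of degenerate tableaux, such as Kutta's third-order method
($\alpha<0$, $\beta=0$) or high-order methods with $\kappa_s=0$. It also leaves open
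the role of negative weights in (b) and (c), and the exact convex rate when
$\sigma<0$.

\end{document}
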